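\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\gG}{\nabla_{\Gamma}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Sharpness-Aware Minimization on General Smooth Losses:\\
Bouncing at the Edge of Stability\\ and Drifting Along Sloping Ravines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze full-batch Sharpness-Aware Minimization (SAM) on arbitrary smooth, possibly nonconvex losses, when the step size $\eta$ and the radius $\rho$ are small and in any ratio. From every initialization, most steps are either negligible or approximate eigenvectors of the squared Hessian. The eigenvalue is the sum of two consecutive gradient norms, divided by $\eta\rho$. With a little noise, it is the largest eigenvalue. This proves, for small steps, the edge-of-stability law that has been observed for SAM in neural networks.

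We then determine SAM's limiting trajectory in a ravine whose floor slopes. The slope suppresses the oscillation, and with it the drift towards wide minima. At a rest point, the sharpness $\lambda$ is traded against the loss with weight
$\rho^2/\big(1+\sqrt{1+(2\rho\|\nabla\lambda\|/(\eta\lambda^2))^2}\big)$.
This is the intended weight $\rho^2/2$ when $\rho\ll\eta$, and it is proportional to $\eta\rho$ when $\eta\ll\rho$. When $\eta$ and $\rho$ are comparable, SAM need not descend any regularized loss, and it can circle forever.
\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the optimizer decides which fit is found. {\em Sharpness-Aware Minimization} \citep{foret} was designed to make this decision in favor of wide minima. It is motivated by the objective $\max_{\|\epsilon\|\le\rho}\ell(w+\epsilon)$, and its update is
\begin{equation}\label{e:sam}
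w_{t+1}=w_t-\eta\nabla\ell(w_t+\rho e_t),\qquad e_t=\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|}.
\end{equation}

\citet{blb} explained how this update can see curvature. On a convex quadratic with top eigenvalue $\lambda$, it converges to a two-cycle along the top eigenvector, on which
\begin{equation}\label{e:edge}
\|\nabla\ell\|=\beta:=\frac{\eta\rho\lambda^2}{2-\eta\lambda}.
\end{equation}
If the Hessian varies, a step from this cycle also descends $\lambda$, with weight about $\rho^2/2$. \citet{wen} proved that this drift accumulates along a manifold of minimizers, provided that $\lambda$ is a simple eigenvalue and that $\rho/\eta$ is small. \citet{lb} then observed that SAM brings neural networks close to relation~\eqref{e:edge} while the loss is still decreasing. They called it SAM's edge of stability.

Two questions remain. Does SAM bounce, and obey \eqref{e:edge}, on general losses? And where does it drift when $\rho/\eta$ is not small? The second case arises whenever the step size is decayed at a fixed radius. It cannot be treated by perturbing the quadratic cycle. Along the top eigenvector that cycle attracts at a rate of order $\eta$, while third derivatives disturb it at a rate of order $\rho$.

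In Sections~\ref{s:edge} and~\ref{s:proof}, we answer the first question for every loss that is bounded below and has a bounded, Lipschitz Hessian. We need $\eta$ and $\rho$ to be small. We do not assume convexity, a manifold of minimizers, an eigengap, or any relation between $\eta$ and $\rho$. The main tool is a potential function that remains useful when the Hessian is singular, indefinite and changing.

In Section~\ref{s:drift}, we answer the second question for ravines with sloping floors. The effect of a slope can be seen on $\ell(x,z)=gx+\lambda z^2/2$. An oscillation $z\mapsto-z$ forces $\|\nabla\ell\|=\beta$, and the slope supplies part of this norm. So the squared component of $e_t$ across the ravine is only $1-g^2/\beta^2$, and there is no oscillation if $|g|\ge\beta$. We prove that this factor multiplies the drift along the whole trajectory. A slope that competes with the sharpness penalty has order $\rho^2$, while $\beta$ has order $\eta\rho$. The correction is therefore of leading order unless $\rho\ll\eta$.

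In Section~\ref{s:conseq}, we compute the resulting strength of regularization, and we show that SAM can have no implicit regularizer at all. Section~\ref{s:concl} lists open problems.

\section{Additional Related Work}

For general smooth losses, convergence results such as those of \citet{si} and \citet{adly} bound the gradient norm, up to a floor that depends on $\rho$. They do not relate it to the local Hessian. \citet{agarwala} studied the edge of stability of SAM without normalization. The surrogate $\ell+\rho\|\nabla\ell\|$, which we use when the gradient is large, is standard \citep[see][]{compagnoni}. \citet{luo} reported that SAM's perturbation is often poorly aligned with the top eigenvector in practice. Section~\ref{s:drift} gives one mechanism for this.

The edge of stability of gradient descent was identified by \citet{cohen21}. \citet{damian} analyzed it under an assumption of progressive sharpening, which we do not need. For small $\eta$, the gradient of SAM evolves like normalized gradient descent on the squared Hessian. \citet{arora} analyzed that method on quadratics and near a manifold of minimizers, and found that it is a sum over two consecutive steps that locks to the curvature.

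\citet{cohen25} derived time-averaged ``central flows'' heuristically for several optimizers other than SAM. Their flow for scalar RMSProp contains a factor of the same form as ours. \citet{berthier} derived the central flow of gradient descent perturbatively, in a sloping valley like the one we use.

Our potential is a regularized version of the function $J$ of \citet{blb}. Their bound on its decrease vanishes, at our scale, as $\eta\to0$. We use a different term, which measures the angle between consecutive gradients.

\section{SAM with Smooth Loss: Bouncing at the Edge of Stability}\label{s:edge}

Let $\ell:\R^d\to\R$ be bounded below and twice differentiable, with $\|\nabla^2\ell\|\le1$ and $\nabla^2\ell$ $B$-Lipschitz in the operator norm. The bound $1$ is a normalization, since we can divide $\ell$ by a constant and multiply $\eta$ by it. We allow noise in the descent gradient:
\begin{equation}\label{e:noisy}
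w_{t+1}=w_t-\eta\big(\nabla\ell(w_t+\rho e_t)+\sigma\rho\,\xi_t\big),
\end{equation}
where the $\xi_t$ are independent and uniform on the unit ball. Thus $\sigma=0$ gives SAM itself. If $\nabla\ell(w_t)=0$, we let $e_t$ be a fixed unit vector.

We measure gradients and steps in units of $\eta\rho$, the size of the quadratic cycle:
\[
H_t=\nabla^2\ell(w_t),\quad v_t=\frac{\nabla\ell(w_t)}{\eta\rho},\quad N_t=\|v_t\|,\quad S_t=N_t+N_{t+1},\quad s_t=\frac{w_t-w_{t+1}}{\eta\rho}.
\]
For small $\eta$, relation~\eqref{e:edge}, averaged over two steps, reads $S_t\approx\|H_t\|^2$. We also define
\[
\delta=\eta+B\rho,\qquad \Phi=\frac{\ell(w_0)-\inf\ell+\rho\|\nabla\ell(w_0)\|}{\eta\rho^2}.
\]
Our first result needs no noise and does not depend on the dimension.

\begin{theorem}\label{t:bounce}
There is an absolute constant $C$ such that, if $\sigma=0$ and $\delta\le1/10$, then for every $w_0$ and every $T\ge1$,
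\[
\frac1T\sum_{t<T}\left(\frac{\|(H_t^2-S_tI)s_t\|}{1+S_t}\right)^2\le C\left(\delta^{2/5}+\frac{\Phi+\delta^{-2/5}}{T}\right).
\]
\end{theorem}

So, at most times, either the step is negligible or $S_t$ is close to the square of an eigenvalue of $H_t$. Without randomness, this need not be the top eigenvalue: on a quadratic, SAM stays orthogonal to the top eigenvector if it starts that way.

\begin{definition}
Step $t$ is {\em $\epsilon$-regular} if
\[
\text{\rm(R1)}\ \ \|(H_t^2-S_tI)s_t\|\le\epsilon(1+S_t),\qquad
\text{\rm(R2)}\ \ S_t\ge\|H_t\|^2-\epsilon,\qquad
\text{\rm(R3)}\ \ \|s_t+s_{t+1}\|\le\epsilon.
\]
\end{definition}

Condition (R2) says that the sharpness does not exceed SAM's edge of stability. Condition (R3) says that the next step undoes the current one.

\begin{theorem}\label{t:edge}
There are absolute constants $c,C>0$ such that the following holds. Suppose that
\[
0<\epsilon<1,\qquad 0<\sigma\le c(\epsilon/d)^C,\qquad \delta\le\sigma^5,\qquad T\ge\Phi/\sigma+\sigma^{-4}.
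\]
Then, for every $w_0$, the expected number of steps $t<T$ that are not $\epsilon$-regular is at most $\epsilon T$.
\end{theorem}

By (R1), a regular step satisfies $(S_t-\|H_t\|^2)(\|s_t\|-\epsilon)\le2\epsilon$. Together with (R2), this gives
\begin{equation}\label{e:twosided}
-\epsilon\le\frac{\|\nabla\ell(w_t)\|+\|\nabla\ell(w_{t+1})\|}{\eta\rho}-\|\nabla^2\ell(w_t)\|^2\le\frac{4\epsilon}{\|s_t\|}\qquad\text{if }\|s_t\|\ge2\epsilon.
\end{equation}
SAM therefore spends almost all of its time in one of two modes. It bounces at its edge of stability, or it takes steps much shorter than $\eta\rho$ at or below that edge. The second mode occurs on slopes with little curvature. The Polyak--\L{}ojasiewicz condition rules it out.

\begin{corollary}\label{c:pl}
Suppose that $\|\nabla\ell\|^2\ge2\kappa(\ell-\inf\ell)$ for some $\kappa\in(0,1]$, and that $\delta,\sigma\le\kappa^2/10$ and $\epsilon\le\kappa/4$. Then every $\epsilon$-regular step with $\nabla\ell(w_t)\ne0$ satisfies $|S_t-\|H_t\|^2|\le8\epsilon/\kappa$.
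\end{corollary}

\section{Proofs of Theorems~\ref{t:bounce} and~\ref{t:edge}}\label{s:proof}

Throughout this section, $\delta,\sigma\le1/10$, and $c$, $C$ and the constants in $O(\cdot)$ are absolute. We write $\cF_t$ for the history up to $w_t$.

\subsection{One-step estimates}

The smoothness assumptions and the bound $B\eta\rho\le\delta^2$ give
\begin{align}
s_t&=H_te_t+\eta v_t+r_t+\sigma\xi_t, &&\|r_t\|\le\delta,\label{e:s}\\
v_{t+1}&=v_t-\bar H_ts_t, &&\|\bar H_t-H_t\|,\ \|H_{t+1}-H_t\|\le\delta^2\|s_t\|.\label{e:v}
\end{align}
Here $r_t$ is determined by $w_t$, and $\bar H_t$ is the average Hessian on the segment from $w_t$ to $w_{t+1}$, so $\|\bar H_t\|\le1$. Call step $t$ {\em near} if $N_t\le5$, and {\em far} otherwise. Define
\[
h_t=\|H_t(e_t+e_{t+1})\|.
\]
This is small when the ascent direction reverses in every direction of appreciable curvature.

\begin{lemma}\label{l:one}
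At a near step, $\|s_t\|\le2$, $N_{t+1}\le7$, and
\begin{gather*}
v_{t+1}=v_t-H_t^2e_t+O(\delta+\sigma),\qquad
\|(H_t^2-S_tI)s_t\|\le N_{t+1}h_t+C(\delta+\sigma),\\
\max\{\|s_t+s_{t+1}\|,\ \|v_{t+2}-v_t\|\}\le h_t+C(\delta+\sigma).
\end{gather*}
At a far step, $\|(H_t^2-S_tI)s_t\|\le(1+S_t)\|s_t\|$ and $\|s_t+s_{t+1}\|\le C(\|s_t\|+\delta+\sigma)$.
\end{lemma}
\begin{proof}
At a near step, \eqref{e:s} and \eqref{e:v} give the first two bounds. For $j\in\{t,t+1\}$ they then give $s_j=H_te_j+O(\delta+\sigma)$ and $v_{j+1}=v_j-H_t^2e_j+O(\delta+\sigma)$. Adding over these two values of $j$ proves the last displayed inequality. Also,
\[
(H_t^2-S_tI)e_t=v_t-v_{t+1}-S_te_t+O(\delta+\sigma)=-N_{t+1}(e_t+e_{t+1})+O(\delta+\sigma).
\]
Multiplying by $H_t$ proves the remaining one.

At a far step, the first claim is immediate. For the second, we have $\|v_{t+1}-v_t\|\le\|s_t\|$, and so $\|e_{t+1}-e_t\|\le2\|s_t\|/5$. Hence \eqref{e:s} gives $s_{t+1}-s_t=O(\|s_t\|+\delta+\sigma)$.
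\end{proof}

\subsection{Descent when the gradient is large}

\begin{lemma}\label{l:far}
We have $\sum_{t<T,\ t\ {\rm far}}\|s_t\|^2\le2\Phi+C(\delta+\sigma)T$.
\end{lemma}
\begin{proof}
Let $V_t=\ell(w_t)/(\eta\rho^2)+\max\{N_t,3\}$, so that $V_0-V_T\le\Phi$. In one step, the first term increases by at most $-\eta\langle v_t,s_t\rangle+\eta\|s_t\|^2/2$.

At a far step, $N_{t+1}\ge N_t-\|s_t\|\ge(1-\eta)N_t-1.2>3$, and
\[
N_{t+1}\le N_t-\langle e_t,\bar H_ts_t\rangle+\frac{\|s_t\|^2}{2N_t}\le N_t-\langle H_te_t,s_t\rangle+\Big(\delta^2+\frac1{10}\Big)\|s_t\|^2.
\]
By \eqref{e:s},
\[
V_{t+1}-V_t\le-\tfrac34\|s_t\|^2+(\delta+\sigma)\|s_t\|\le-\tfrac12\|s_t\|^2+(\delta+\sigma)^2.
\]
At a near step, $\|v_t-H_t^2e_t\|=\|(N_tI-H_t^2)e_t\|\le\max\{N_t,1\}$. So Lemma~\ref{l:one} gives $V_{t+1}-V_t\le C(\delta+\sigma)$. Summing over $t$ completes the proof.
\end{proof}

\subsection{A potential for the oscillation}

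Let $a=\delta^{2/5}+\sigma^2$, which is at most $1$. For a symmetric matrix $H$ with $\|H\|\le1$, define
\[
Q=(H^2+aI)^{-1},\qquad R=(aI-H^2)Q,\qquad J_H(v)=v^\top Qv-\|v\|.
\]
The matrix $R$ has norm at most $1$. It is close to $-I$ on curved directions and close to $I$ on flat ones. The next identity shows that, up to small terms, $J_H$ decreases unless the new gradient points along $Re$.

\begin{lemma}\label{l:identity}
Let $v=Ne$ with $N\ge0$ and $\|e\|=1$. Let $\hat v=v-H^2e$ and $v'=\hat v+\zeta$. Then
\[
J_H(v')-J_H(v)=-\big(\|v'\|-\langle Re,v'\rangle\big)+a\,e^\top H^2Qe+\langle2Q\hat v-Re,\zeta\rangle+\zeta^\top Q\zeta.
\]
\end{lemma}
\begin{proof}
For every $x\ge0$,
\[
\frac{(N-x)^2-N^2}{x+a}+N=\frac{(a-x)(N-x)+ax}{x+a}.
\]
Substitute $H^2$ for $x$ and evaluate the quadratic form at $e$. This gives $\hat v^\top Q\hat v-J_H(v)=\langle Re,\hat v\rangle+a\,e^\top H^2Qe$. Now expand $J_H(v')$.
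\end{proof}

\begin{lemma}\label{l:near}
We have $\E\sum_{t<T,\ t\ {\rm near}}N_{t+1}h_t^2\le C(aT+1/a)$.
\end{lemma}
\begin{proof}
Write $Q_t,R_t$ for the matrices formed from $H_t$. Let $J_t=J_{H_t}(v_t)$ and
\[
D_t=N_{t+1}\big(1-\langle R_te_t,e_{t+1}\rangle\big)\ge\tfrac12N_{t+1}\|e_{t+1}-R_te_t\|^2.
\]
Note that $J_t\ge N_t^2/2-N_t\ge-1/2$.

Suppose that $J_t\le25/a$. Then $N_t\le9/\sqrt a$. Since $\delta\le a^{5/2}$, we also have $\|s_t\|\le C$. By \eqref{e:s} and \eqref{e:v}, Lemma~\ref{l:identity} applies to $v'=v_{t+1}$ with
\[
\zeta=-\sigma H_t\xi_t-H_t(\eta v_t+r_t)+O(\delta^2),\qquad\|\eta v_t+r_t\|\le C\delta/\sqrt a.
\]
We use the bounds
\[
\|\hat v\|\le C/\sqrt a,\qquad\|Q_t\|\le1/a,\qquad\|Q_tH_t\|\le1/(2\sqrt a),\qquad\|H_tQ_tH_t\|\le1.
\]
As $\xi_t$ has mean zero, the term linear in $\zeta$ has conditional mean at most $C\delta a^{-3/2}\le Ca$. The quadratic term is at most $C(\sigma^2+\delta^2/a)\le Ca$. Replacing $Q_t$ by $Q_{t+1}$ costs at most
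\[
N_{t+1}^2a^{-2}\|H_{t+1}^2-H_t^2\|\le C\delta^2a^{-3}\le Ca.
\]
Thus $\E[J_{t+1}+D_t\mid\cF_t]\le J_t+Ca$ whenever $J_t\le25/a$.

When $J_t>25/a$, the truncated potential $\min\{J_t,25/a\}$ cannot increase. Every near step has $J_t\le25/a$. Summing the increments of the truncated potential therefore gives
\[
\E\sum_{t<T,\ t\ {\rm near}}D_t\le25/a+1/2+CaT.
\]
Finally, $\|H_t(I+R_t)\|=2a\|H_tQ_t\|\le\sqrt a$, so $h_t\le\sqrt a+\|e_{t+1}-R_te_t\|$. At a near step this gives $N_{t+1}h_t^2\le14a+4D_t$.
\end{proof}

\subsection{Leaving the smaller eigenvalues}

In this subsection we assume the hypotheses of Theorem~\ref{t:edge}. In particular, $\sigma^2\le a\le2\sigma^2$, and $\sigma$ is smaller than any fixed power of $\epsilon/d$ that we need.

Let $u_t$ be a unit eigenvector of $H_t$ whose eigenvalue has the largest modulus. At a near step, $\langle u_t,v_{t+1}\rangle$ is the sum of an $\cF_t$-measurable term, the term $\pm\sigma\|H_t\|\langle u_t,\xi_t\rangle$, and an error $O(\delta^2)$. The density of $\langle u_t,\xi_t\rangle$ is at most $C\sqrt d$. So, for $y\ge\delta^2$,
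\begin{equation}\label{e:anti}
\Pr\big(|\langle u_t,v_{t+1}\rangle|\le y\mid\cF_t\big)\le\frac{C\sqrt d\,y}{\sigma\|H_t\|}.
\end{equation}
Call step $t$ {\em rough} if it is near and $h_t>\sigma^{1/8}$.

\begin{lemma}\label{l:rough}
The expected number of rough steps $t<2T$ is at most $C\sqrt d\,\sigma^{1/4}T$.
\end{lemma}
\begin{proof}
A rough step has $\|H_t\|\ge\sigma^{1/8}/2$. By \eqref{e:anti}, the probability that step $t$ is rough and has $N_{t+1}\le\sigma^{3/2}$ is at most $C\sqrt d\,\sigma^{3/8}$. Every other rough step contributes at least $\sigma^{7/4}$ to the sum in Lemma~\ref{l:near}, whose expectation is at most $C\sigma^2T$.
\end{proof}

The next lemma shows that a violation of (R2) is unstable. It leads to a rough step too often for such violations to be common.

\begin{lemma}\label{l:top}
The expected number of steps $t<T$ that violate {\rm(R2)} is at most $C\sqrt d\,\epsilon^{-3}\sigma^{1/8}\log(1/\sigma)\,T$.
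\end{lemma}
\begin{proof}
Fix $t$, and write $u=u_t$, $H_tu=\lambda u$ and $x_k=\langle u,v_k\rangle$. Let $M=\lceil C_1\epsilon^{-1}\log(1/\sigma)\rceil$ for a large constant $C_1$. Condition on $\cF_{t+1}$, and suppose that
\begin{equation}\label{e:bad}
S_t<\lambda^2-\epsilon\qquad\text{and}\qquad|x_{t+1}|\ge\sigma^{9/8}.
\end{equation}
For $t<k\le t+M$, let $A_k\in\cF_k$ be the event that $S_j\le\lambda^2-\epsilon/2$ for all $t\le j<k$.

On $A_k$, we have $N_j\le\lambda^2-\epsilon/2$ for $t\le j\le k$, and hence $\|H_k-H_t\|\le2M\delta^2\le\delta$. Also $N_k>0$ almost surely, because $w_k$ has a density and $\{\nabla\ell=0,\ \nabla^2\ell\ne0\}$ is a null set. So \eqref{e:s} and \eqref{e:v} give
\[
x_{k+1}=m_kx_k+\zeta_k,\qquad m_k=1-\frac{\lambda^2}{N_k},\qquad|\zeta_k|\le2\sigma,\qquad|\E[\zeta_k\mid\cF_k]|\le C\delta.
\]
On $A_k$ we have $|m_k|\ge\epsilon/2$ and, for $t<j<k$,
\begin{equation}\label{e:pair}
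m_jm_{j+1}=1+\frac{\lambda^2(\lambda^2-S_j)}{N_jN_{j+1}}\ge1+2\epsilon,
\end{equation}
since $N_jN_{j+1}\le\lambda^4/4$. Thus $c_k=\prod_{j=t+1}^km_j^{-1}$ satisfies $|c_k|\le(2/\epsilon)(1+2\epsilon)^{-\lfloor(k-t)/2\rfloor}$ on $A_k$.

Define $Z=\sum_{k=t+1}^{t+M}\mathbf 1_{A_k}c_k\zeta_k$. Then $|Z|\le C\sigma/\epsilon^2$ and $|\E[Z\mid\cF_{t+1}]|\le C\delta/\epsilon^2$. On $A_{t+M}$ the recursion telescopes, and the choice of $M$ gives
\[
|x_{t+1}+Z|=|c_{t+M}\,x_{t+M+1}|\le\sigma^2.
\]
Taking the conditional expectation of $x_{t+1}+Z$, we obtain
\[
|x_{t+1}|-C\delta/\epsilon^2\le\sigma^2+\big(|x_{t+1}|+C\sigma/\epsilon^2\big)\Pr(A_{t+M}^c\mid\cF_{t+1}).
\]
Hence \eqref{e:bad} implies $\Pr(A_{t+M}^c\mid\cF_{t+1})\ge c\epsilon^2\sigma^{1/8}$.

If $A_{t+M}$ fails, then $S_j$ rises by more than $\epsilon/2$ in fewer than $M$ steps. So some $j\in[t,t+M)$ has $N_j\le1$ and
\[
N_{j+2}-N_j=S_{j+1}-S_j>\frac{\epsilon}{2M}\ge2\sigma^{1/8}.
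\]
By Lemma~\ref{l:one}, that step is rough. Each rough step lies in at most $M$ such windows. By Lemma~\ref{l:rough}, the expected number of $t<T$ that satisfy \eqref{e:bad} is therefore at most $CM\epsilon^{-2}\sqrt d\,\sigma^{1/8}T$.

Any other violation of (R2) occurs at a near step with $\lambda^2>\epsilon$ and $|x_{t+1}|<\sigma^{9/8}$. By \eqref{e:anti}, this has probability at most $C\sqrt{d/\epsilon}\,\sigma^{1/8}$.
\end{proof}

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem~\ref{t:bounce}]
By Lemma~\ref{l:one}, the $t$th summand is at most $C(N_{t+1}h_t^2+\delta^2)$ at a near step and at most $\|s_t\|^2$ at a far step. Apply Lemmas~\ref{l:far} and~\ref{l:near}, with $a=\delta^{2/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:edge}]
By Lemma~\ref{l:far}, at most $C\sigma^{3/4}T$ far steps have $\|s_t\|>\sigma^{1/8}$. Discard these, the rough steps, and the steps that violate (R2). By Lemmas~\ref{l:rough} and~\ref{l:top}, the expected number discarded is at most $\epsilon T$. By Lemma~\ref{l:one}, the remaining steps satisfy (R1) and (R3), because $C\sigma^{1/8}\le\epsilon$.
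\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pl}]
By \eqref{e:twosided}, it suffices to show that $\|s_t\|\ge\kappa/2$. Let $G=\|\nabla\ell(w_t)\|$ and $q=e_t^\top H_te_t$. By \eqref{e:s}, $\|s_t\|\ge\langle e_t,s_t\rangle\ge G/\rho+q-\delta-\sigma$. This is enough if $G\ge2\rho$. Otherwise, Taylor's theorem gives
\[
-\frac{G^2}{2\kappa}\le\ell\Big(w_t-\frac G\kappa e_t\Big)-\ell(w_t)\le-\frac{G^2}{\kappa}+\frac{qG^2}{2\kappa^2}+\frac{BG^3}{6\kappa^3}.
\]
So $q\ge\kappa-BG/(3\kappa)\ge\kappa-\delta/\kappa$, which is again enough.
\end{proof}

\section{Drifting Along Sloping Ravines}\label{s:drift}

Consecutive steps nearly cancel. We now follow what is left of them over order $1/(\eta\rho^2)$ iterations. Consider
\[
\ell=\ell_0+\rho^2f,
\]
where $\ell_0\ge0$ and $f$ are fixed smooth functions. We assume that $\ell_0$ vanishes on an embedded submanifold $\Gamma$ of positive codimension, and that at each $x\in\Gamma$ the kernel of $\nabla^2\ell_0(x)$ is the tangent space. Thus $\Gamma$ is the floor of a ravine, and $f$ tilts it.

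Let $P_x$ be the projection onto the tangent space at $x$, and let $\gG f=P_x\nabla f$. Define the sharpness and its subdifferential along $\Gamma$ by
\[
\lambda(x)=\|\nabla^2\ell_0(x)\|,\qquad
\partial\lambda(x)=\mathrm{conv}\big\{P_xD^3\ell_0(x)[u,u]:\ \|u\|=1,\ \nabla^2\ell_0(x)u=\lambda(x)u\big\}.
\]
If the top eigenvalue is simple, then $\partial\lambda=\{\gG\lambda\}$. On $\Gamma$, the objective that motivates SAM equals $\rho^2(f+\lambda/2)+O(\rho^3)$. This suggests that SAM descends $f+\lambda/2$. We show that, if $\rho/\eta\to\gamma$, it follows
\begin{equation}\label{e:flow}
\dot x\in X(x):=-\gG f(x)-\mu(x)\,\partial\lambda(x),\qquad
\mu(x)=\frac12\left[1-\frac{4\gamma^2\|\gG f(x)\|^2}{\lambda(x)^4}\right]_+,
\end{equation}
where $[z]_+=\max\{z,0\}$. For $\gamma=\infty$ we consider two cases. Either $f=0$, and then $\mu=1/2$, or $\gG f$ does not vanish along the solution, and then $\mu=0$.

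\begin{theorem}\label{t:drift}
Let $\gamma\in[0,\infty]$, and let $x:[0,\tau_0]\to\Gamma$ be an absolutely continuous solution of \eqref{e:flow}. Let $\eta,\rho\to0$ with $\rho/\eta\to\gamma$, and let $w_0=x(0)+O(\rho)$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\sigma\to0$ and $(\eta+\rho)/\sigma^5\to0$.
\item[(b)] $\sigma=\rho^k$ for some fixed $k\ge1$, $0<\gamma<\infty$, and $\gG f\ne0$ along the solution.
\item[(c)] $\sigma=0$ and $0<\gamma<\infty$. Along the solution, $\lambda$ is simple, with unit eigenvector $u$, and $0<2\gamma\|\gG f\|<\lambda^2$. The component of $v_0$ normal to $\Gamma$ is within $r$ of $\pm z^*(x(0))$, where $z^*=(\lambda^4/4-\gamma^2\|\gG f\|^2)^{1/2}u$ and $r>0$ is a small constant independent of $\eta$ and $\rho$.
\end{enumerate}
Then the iterates \eqref{e:noisy} satisfy
\[
\max_{t\le\tau_0/(\eta\rho^2)}\|w_t-x(\eta\rho^2t)\|\to0\quad\text{in probability.}
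\]
\end{theorem}

Parts (a) and (b) allow eigenvalues to collide and the oscillation to start and stop. With $f=0$, part (a) gives the flow of \citet{wen} for every ratio $\rho/\eta$, at the price of noise and of a start near $\Gamma$. Parts (b) and (c) show that the factor $\mu$ is not an effect of the noise.

\begin{proof}
The claim is local. After multiplying $\ell_0$ and $f$ by a cutoff function and rescaling, we may assume that $\ell$ satisfies the conditions of Section~\ref{s:edge} with $B$ fixed. With $T=\lceil\tau_0/(\eta\rho^2)\rceil$, we then have $\Phi/T=O(\rho^2)$. From here on, constants may depend on $\ell_0$, $f$, $\gamma$ and the solution.

Let $K\subset\Gamma$ be a compact neighborhood of the solution on which its assumed properties still hold. Let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near $K$. Write
\[
p_t=\pi(w_t),\qquad n_t=w_t-p_t,\qquad P_t=P_{p_t},\qquad y_t=n_t/\rho+e_t.
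\]
We consider only times before $p_t$ first leaves $K$. Tracking up to that time implies that, with probability tending to one, there is no exit. All estimates also hold on a slightly larger compact set.

\medskip\noindent{\em Step 1: the motion along the floor.}
We have $w_{t+1}-p_t=(I-\eta\nabla^2\ell_0(p_t))n_t+O(\eta\rho+\eta\|n_t\|^2)$. So, while $n_t$ is small, $\|n_{t+1}\|\le(1-c\eta)\|n_t\|+C\eta\rho$. By induction $n_t=O(\rho)$, and $y_t$ is bounded. Expanding around $p_t$ gives
\begin{equation}\label{e:expand}
s_t=\nabla^2\ell_0(p_t)y_t+\rho\big(\nabla f(p_t)+\tfrac12D^3\ell_0(p_t)[y_t,y_t]\big)+O(\rho^2)+\sigma\xi_t.
\end{equation}
Define $b_t=-\gG f(p_t)-\tfrac12P_tD^3\ell_0(p_t)[y_t,y_t]$. Then
\[
w_{t+1}=p_t+\nu_t+\eta\rho^2b_t+O(\eta\rho^3)-\eta\rho\sigma\xi_t,
\]
where $\nu_t=O(\rho)$ is normal at $p_t$ and $\cF_t$-measurable. We have $\pi(p_t+\nu_t)=p_t$ and $D\pi(p_t+\nu_t)=P_t+O(\rho)$. Therefore
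\begin{equation}\label{e:slow}
p_{t+1}-p_t=\eta\rho^2\big(b_t+o(1)\big)-\eta\rho\sigma\,D\pi(p_t+\nu_t)\xi_t.
\end{equation}
The last terms are martingale differences with total variance $O(\eta\sigma^2)$. By Doob's inequality, their partial sums tend to zero uniformly, in probability.

We also need the tangential part of the gradient. We have
\begin{equation}\label{e:n}
\|n_t\|\le C\|\nabla\ell_0(w_t)\|\le C\big(\eta\rho N_t+\rho^2\|\nabla f(w_t)\|\big)
\end{equation}
and $P_t\nabla\ell_0(w_t)=O(\|n_t\|^2)=O(\rho\|n_t\|)$. So
\begin{equation}\label{e:tan}
P_tv_t=\frac\rho\eta\big(\gG f(p_t)+O(\rho)\big)+O(\rho N_t),
\end{equation}
where the first term is absent if $f=0$.

\medskip\noindent{\em Step 2: the drift at a regular step.}
Let $\bar b_t=(b_t+b_{t+1})/2$. We claim that, at $\epsilon$-regular steps, the distance from $(p_t,\bar b_t)$ to the graph of $X$ over $K$ tends to zero uniformly as $\epsilon,\rho\to0$.

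By compactness, it suffices to consider a sequence of such steps along which $p_t\to p$,
\[
(y_t,e_t,N_t)\to(y,e,N)\qquad\text{and}\qquad(y_{t+1},e_{t+1},N_{t+1})\to(y',e',N'),
\]
with $N,N'\in[0,\infty]$, and to show that $\lim\bar b_t\in X(p)$. Write $H=\nabla^2\ell_0(p)$, $P=P_p$ and $\lambda=\lambda(p)$, and mark normal components by $\perp$. By \eqref{e:expand}, $s_t\to Hy$ and $s_{t+1}\to Hy'$. So (R3) gives $y'_\perp=-y_\perp$.

Differentiating the identity $\nabla^2\ell_0(x)P_x=0$ along $\Gamma$ shows that
\begin{equation}\label{e:ttt}
PD^3\ell_0(p)[m,m]=0\qquad\text{for every tangent vector }m.
\end{equation}
Since $s_t$ is bounded, $N$ and $N'$ are both infinite or both finite.

Suppose that they are infinite. Then (R1) gives $s_t\to0$, so $y$ and $y'$ are tangent. By \eqref{e:ttt}, $\bar b_t\to-\gG f(p)$. If $\gamma<\infty$ or $f=0$, then \eqref{e:tan} makes $e$ normal, and \eqref{e:s} gives $\liminf\langle e_t,s_t\rangle\ge e^\top He>0$, a contradiction. So $\gamma=\infty$ and $\gG f(p)\ne0$. Then $\mu(p)=0$, as required.

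Suppose that they are finite. Then \eqref{e:tan} shows that $\gamma<\infty$ or $f=0$. It also gives
\[
NPe=N'Pe'=g,
\]
where $g=\gamma\gG f(p)$, read as $0$ if $f=0$. By \eqref{e:n}, $y=e$ and $y'=e'$. Hence $e'_\perp=-e_\perp$ and $\|Pe\|=\|Pe'\|$. By (R2), $S:=N+N'\ge\lambda^2>0$. If $g\ne0$, these facts force $N=N'$. If $g=0$, they force $Pe=Pe'=0$. In both cases,
\[
Pe=Pe'=2g/S.
\]
The cross terms in $\bar b_t$ therefore cancel, and \eqref{e:ttt} gives
\[
\bar b_t\to-\gG f(p)-\tfrac12PD^3\ell_0(p)[e_\perp,e_\perp].
\]
If $e_\perp=0$, then $2\|g\|=S\ge\lambda^2$, so $\mu(p)=0$. If $e_\perp\ne0$, then (R1) gives $(H^2-SI)He_\perp=0$. Since $S\ge\lambda^2$, this means that $S=\lambda^2$ and that $e_\perp$ is a top eigenvector. Its squared length is $1-4\|g\|^2/\lambda^4=2\mu(p)$. In each case the limit lies in $X(p)$.

\medskip\noindent{\em Step 3: tracking.}
Suppose that, for each $\epsilon>0$, the number of steps that are not $\epsilon$-regular is $o(T)$ in probability. Step 4 will verify this.

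For $p,p'\in K$, the component of $p'-p$ normal at $p$ is $O(\|p'-p\|^2)$. Also $\lambda(p')\ge u^\top\nabla^2\ell_0(p')u$ for every unit vector $u$. It follows that
\[
\lambda(p')\ge\lambda(p)+\langle q,p'-p\rangle-C\|p'-p\|^2\qquad\text{for all }q\in\partial\lambda(p).
\]
Add this to the same inequality with $p$ and $p'$ exchanged. Since $\mu\ge0$, and $\mu$ and $\gG f$ are Lipschitz on $K$, we obtain
\begin{equation}\label{e:osl}
\langle b-b',p-p'\rangle\le C\|p-p'\|^2\qquad\text{for all }b\in X(p),\ b'\in X(p').
\end{equation}

Let $\bar p(\tau)$ start at $x(0)$ and have derivative $\bar b_t$ on $[\eta\rho^2t,\eta\rho^2(t+1))$. By \eqref{e:slow}, $\bar p(\eta\rho^2t)-p_t\to0$ uniformly, in probability. Given $\epsilon'>0$, Step 2 and \eqref{e:osl} provide an $\epsilon>0$ such that, for almost all $\tau$,
\[
\frac{d}{d\tau}\|\bar p-x\|^2\le C\|\bar p-x\|^2+\epsilon'+o(1)+C\,\mathbf 1\{\text{the current step is not $\epsilon$-regular}\}.
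\]
Since $\epsilon'$ is arbitrary, Gr\"onwall's inequality gives the conclusion of the theorem.

\medskip\noindent{\em Step 4: most steps are regular.}
Under (a), this is Theorem~\ref{t:edge}.

\smallskip
Under (b), $\delta$ has order $\rho$, $a$ has order $\rho^{2/5}$, and \eqref{e:tan} gives $N_t\ge c$. Let $\theta=\rho^{1/10}$ and $M=2\lceil\log^2\rho\rceil$. By Lemma~\ref{l:near}, the expected number of near steps with $h_t>\theta$ is $O(\rho^{1/5}T)$. With Lemmas~\ref{l:one} and~\ref{l:far}, this gives (R1) and (R3) at all but $o(T)$ steps.

Let $E_t$ be the event that (R2) fails at $t$ and that $h_j\le\theta$ for $t\le j\le t+M$. If (R2) fails at $t$ but $E_t$ does not occur, then by Lemma~\ref{l:one} the first $j\ge t$ with $h_j>\theta$ is a near step. The expected number of such $t$ is $O(M\rho^{1/5}T)=o(T)$. It remains to show that $\Pr(E_t)\to0$, uniformly in $t\ge1$. We use a coupling in the manner of \citet{jin}.

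Fix all of the noise except $\xi_{t-1}$, so that $w_t$ is uniform on a ball of radius $\eta\rho\sigma$. Let $W$ be the set of points in this ball that lead to $E_t$. If $W$ is not empty, use one of its points to define
\[
A=H_t(I-e_te_t^\top)H_t,\qquad \Psi=(I-A/N_{t+1})(I-A/N_t).
\]
The matrix $\Psi$ is symmetric. By Lemma~\ref{l:one}, $(H_t^2-S_tI)H_te_t=O(\theta)$, so $\langle u_t,H_te_t\rangle=O(\theta/\epsilon)$. Hence $\|A\|\ge\|H_t\|^2-\epsilon/2>S_t+\epsilon/2$. As in \eqref{e:pair}, it follows that $\|\Psi\|\ge1+2\epsilon$.

At a point with Hessian $H$, gradient direction $e$ and scaled gradient norm $N\ge c/2$, the Jacobian of the update is $I-H(I-ee^\top)H/N+O(\delta)$. For $M$ steps, all trajectories from $W$ stay within $O(M\eta\rho)$ of one another. By Lemma~\ref{l:one}, their scaled gradients stay within $O(M\theta)$ of $v_t$ and $v_{t+1}$ alternately. The same holds on the segment between two such trajectories at a common time. Moreover, $H_te_{t+1}=-H_te_t+O(\theta)$. So, every two steps, the difference of two such trajectories is multiplied by a matrix $\Psi+O(M\theta)$.

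Suppose that two points of $W$ differ by a vector $\Delta$ along a fixed dominant eigenvector of $\Psi$. Since $M^2\theta\to0$, after $M$ steps they are at least $\frac12\|\Psi\|^{M/2}\|\Delta\|$ apart. Hence
\[
\|\Delta\|\le CM\eta\rho(1+2\epsilon)^{-M/2}=o(\eta\rho\sigma).
\]
By Fubini's theorem, $W$ occupies a fraction $o(1)$ of the ball.

\smallskip
Under (c), let $z_t=(I-P_t)v_t$ and $g=\gamma\gG f$. While $z_t$ is bounded, \eqref{e:s}, \eqref{e:v} and \eqref{e:tan} give
\[
-z_{t+1}=F_{p_t}(z_t)+o(1),\qquad F_p(z)=\frac{(\nabla^2\ell_0(p))^2z}{\sqrt{\|z\|^2+\|g(p)\|^2}}-z.
\]
The map $F_p$ acts on the normal space at $p$ and fixes $\pm z^*(p)$. Its derivative there is symmetric. The eigenvalues of the derivative are $8\|g\|^2/\lambda^4-1$ and $2\lambda_j^2/\lambda^2-1$, where $\lambda_j$ ranges over the other positive eigenvalues of the Hessian. By assumption, all of these lie in $(-1,1)$.

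So there are $r>0$ and $\chi<1$, uniform over $K$, such that $F_p$ contracts by a factor $\chi$ within distance $2r$ of either fixed point. The distance $\omega_t$ from $z_t$ to $\{\pm z^*(p_t)\}$ then satisfies $\omega_{t+1}\le\chi\omega_t+o(1)$. At the fixed points, the scaled gradient has norm $\lambda^2/2$, and its normal part is a top eigenvector that changes sign at each step. Hence every step after the first $O(\log(1/\epsilon))$ is $\epsilon$-regular.
\end{proof}

\section{Consequences for Implicit Regularization}\label{s:conseq}

The rest points of \eqref{e:flow} trade loss against sharpness, at a rate that depends on the step size.

\begin{corollary}\label{c:weight}
Let $\gamma<\infty$. A point $x\in\Gamma$ is a rest point of \eqref{e:flow} if and only if, for some $q\in\partial\lambda(x)$,
\[
\gG f(x)+\frac{q}{1+\sqrt{1+4\gamma^2\|q\|^2/\lambda(x)^4}}=0.
\]
\end{corollary}
\begin{proof}
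Suppose that $\gG f=-mq$ with $m\ge0$ and $q\in\partial\lambda$, and let $\alpha=4\gamma^2\|q\|^2/\lambda^4$. Then $\mu=\frac12[1-\alpha m^2]_+$. This equals $m$ exactly when $m=1/(1+\sqrt{1+\alpha})$.
\end{proof}

In the original units, the weight of $\lambda$ relative to the loss at a rest point is
\[
\frac{\rho^2}{1+\sqrt{1+\left(\dfrac{2\rho\|\gG\lambda\|}{\eta\lambda^2}\right)^2}}.
\]
This is within a factor of two of $\min\{\rho^2/2,\ \eta\rho\lambda^2/(2\|\gG\lambda\|)\}$. Once the second term is the smaller one, the weight is governed by the product $\eta\rho$, and lowering the step size weakens the regularization. For $\gamma=\infty$, Theorem~\ref{t:drift} says that SAM follows the gradient flow of $f$ and ignores sharpness for as long as the floor slopes.

Because the weight depends on the position, \eqref{e:flow} need not be a gradient flow.

\begin{theorem}\label{t:cycle}
For every $\gamma\in(0,\infty)$, there are $\ell_0$ and $f$ on $\R^3$ for which \eqref{e:flow} has an attracting periodic orbit. Given any neighborhood of this orbit, for all small enough $\rho$ and $\eta=\rho/\gamma$, there is a nonempty open set of initializations from which SAM without noise stays in the neighborhood and winds around the orbit forever.
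\end{theorem}
\begin{proof}
We take $\ell_0(x,z)=\lambda(x)z^2/2$, with $x$ near the origin of $\R^2$. Rescaling $x$ reduces the claim to $\gamma=1/2$, where $\mu=\frac12[1-\|\nabla f\|^2/\lambda^4]_+$. For parameters $\theta$ and $k$, let
\[
f=-\frac{x_1}{2}+x_1x_2,\qquad
\lambda=1+\frac43x_1+\frac12x^\top Gx+k\|x\|^4,\qquad
G=-\frac83\begin{pmatrix}\theta+8/9&4/3\\4/3&\theta\end{pmatrix}.
\]
At the origin, $\mu=3/8$, $\nabla\mu=(2/3,1/2)^\top$ and $X=0$. The Jacobian of $X$ there is
\[
-\nabla^2f-\frac38G-\nabla\lambda\,\nabla\mu^\top=\begin{pmatrix}\theta&-1/3\\1/3&\theta\end{pmatrix},
\]
with eigenvalues $\theta\pm i/3$.

The Hopf bifurcation theorem \citep[Chapter~3]{kuznetsov} states that, if the first Lyapunov coefficient at $\theta=0$ is negative, then for small $\theta>0$ there is an attracting periodic orbit of diameter $O(\sqrt\theta)$ around the origin. The term $k\|x\|^4$ changes $X$ by $-\frac32k\|x\|^2x+O(\|x\|^4)$. It therefore subtracts a positive multiple of $k$ from that coefficient. We fix $k$ large and then $\theta$ small.

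Near the origin, $\lambda$ is simple and $0<2\gamma\|\nabla f\|<\lambda^2$, so Theorem~\ref{t:drift}(c) applies. Choose a small compact neighborhood $U$ of the orbit, and a time $\tau_0$ after which the flow has carried $U$ into its interior. The estimates in the proof of Theorem~\ref{t:drift}(c) are uniform over starting points in $U$. They also show that the hypotheses hold again at time $\tau_0$. Applying them on consecutive intervals completes the proof.
\end{proof}

No function decreases strictly along a periodic orbit. So no regularized loss, of any form, accounts for SAM's motion in this example.

\section{Conclusions and Open Problems}\label{s:concl}

Theorems~\ref{t:bounce} and~\ref{t:edge} show that bouncing at the edge of stability is a property of SAM on general smooth losses. Theorem~\ref{t:drift} shows that the slope of the loss and the oscillation share a single budget, the gradient norm $\eta\rho\lambda^2/2$. Only the oscillation's share reduces sharpness.

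All of our results need $\eta$ and $\rho$ to be small, and those of Section~\ref{s:edge} describe most steps rather than the last one. On quadratics they are therefore weaker than the theorem of \citet{blb}. What happens when the Hessian changes substantially within distance $\rho$?

Theorem~\ref{t:edge} needs noise of relative size at least $\delta^{1/5}$, and it depends polynomially on the dimension. We have not optimized the exponents. Noise of this size keeps the gradient from nearly vanishing on alternate steps. On a slope that cannot happen, and Theorem~\ref{t:drift}(b) needs much less noise. Does arbitrarily small noise suffice for every loss?

Finally, our analysis is for full batches, and it makes no claim about test error. With minibatches, sampling noise enters the norm in \eqref{e:sam}, as the slope does here. It would be interesting to know what then replaces the weight in Corollary~\ref{c:weight}.

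\end{document}
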